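# The Complexity of Spectrum-Aware Attention: Piecewise Meromorphic Filters Classified under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum-aware attention, introduced with the Eigenformer, replaces positional encodings by the weights $\mathrm{softmax}\,\phi_1(\phi_2(L))$. Here $\phi_2$ filters the normalized Laplacian and $\phi_1$ acts entrywise. Direct evaluation takes cubic time. We classify the cost of one head, without the optional query–key term, for every fixed continuous, piecewise meromorphic filter. This class contains all two-layer ReLU, GELU and tanh networks.

Each such filter has an exponent $p^*$. On graphs with $m$ edges and for $\beta$-Lipschitz $\phi_1$, the head can be evaluated to constant additive error in time $\tilde O(m\beta^p)$ for every $p>p^*$. Under the randomized Strong Exponential Time Hypothesis (SETH), time $m^{1+o(1)}\beta^p$ is impossible for every $p<p^*$. For a non-affine filter, $p^*$ depends only on the singularities. It is 2 if there is a kink. Otherwise it is 1 if the disc $|\lambda-1|<1$ contains no pole, and it lies strictly between 1 and 2 if the disc contains one. In the last case we characterize the exponent, bound it explicitly on both sides, and show that every value in $(1,2)$ occurs.

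## 1 Introduction

A Graph Transformer has to be told about the graph, usually through positional encodings. Garg (2024) proposed to put this information in the attention weights instead. In the resulting model, the Eigenformer, a learned function $\phi_2$ weights the Laplacian frequencies. A second learned function $\phi_1$ turns the entries of the filtered matrix into logits. On graphs of a given size, this mechanism expresses all polynomials in the normalized adjacency matrix and all continuous functions of shortest-path distance.

Garg leaves its cost as an open challenge. On $N$ nodes, forming the logits takes $O(N^3)$ time. Sampling $k$ frequencies lowers this to $O(N^2k)$, which is still quadratic and loses accuracy: the reported error on ZINC rises from 0.089 to 0.133 when 41% of the frequencies are kept.

Known fast methods for graph-masked attention need a mask that has fast matrix–vector products or is a power series in the adjacency matrix (Choromanski et al., 2022; Reid et al., 2025). The entrywise map $\exp\circ\,\phi_1$ preserves neither property. The known lower bounds for dot-product attention do not settle the question either, since here the logits are functions of the graph alone.

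**Main contributions:** We ask which learned filters are expensive, and why. Let $\beta$ be the Lipschitz constant of $\phi_1$, which plays the role of an inverse temperature.

- For every fixed continuous, piecewise meromorphic filter, we characterize the optimal exponent of $\beta$ in the running time, assuming SETH. It equals the exponent that counts the large entries of $\phi_2(L)$. For a non-affine filter it is set by the worst singularity.
- Singularities off the real axis matter, although all eigenvalues are real. We bound the exponent of a complex pole between two explicit quantities. They coincide often enough to produce every exponent between 1 and 2.
- The algorithms are unconditional, keep all frequencies, and compute no eigenvectors. For any fixed Lipschitz filter, constant error and $\beta=m^{o(1)}$, they take almost linear time.

## 2 Theoretical Motivations

We first state the computational problem and then explain why poles should affect it.

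### 2.1 Attention as a matrix function

Input graphs are simple and undirected, with $N$ nodes, $m$ edges and no isolated nodes. The proofs also use *weighted graphs*, given by symmetric nonnegative matrices $A$ with positive row sums $d_i$. These may have loops. Write

$$S=D^{-1/2}AD^{-1/2}=I-L,\qquad f(x)=\phi_2(1-x),\quad x\in[-1,1].$$

We call $f$ the *filter*. Spectrum-aware attention is

$$\alpha[i,j]=\mathrm{softmax}_j\ \phi_1\big(f(S)[i,j]\big).\tag{1}$$

The problem $\mathrm{Att}(f)$ takes a graph, a number $\beta\ge1$, a $\beta$-Lipschitz function $\phi_1$ and values $v\in[0,1]^N$. It asks for every coordinate of $\alpha v$ to within $\varepsilon$, with success probability at least $2/3$. Unless stated otherwise, $\varepsilon=1/10$.

We use the standard real RAM, with unit cost for evaluating $\phi_1$, $f$ and elementary functions and for drawing a uniform random number. The notation $\tilde O$ hides logarithmic factors. Constants may depend on a fixed filter and on fixed exponents.

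Our lower bounds assume the *Orthogonal Vectors Hypothesis* (OVH) in the same model. It says that for every $\eta>0$ there is a $C$ for which no randomized $O(n^{2-\eta})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair. Randomized SETH implies OVH (Williams, 2005).

### 2.2 Large entries and poles

Entries of $f(S)$ much smaller than $1/\beta$ can be replaced by zero in (1). It is therefore natural to count the larger ones.

Consider the resolvent $r_z(x)=1/(z-x)$ with $z$ non-real. For $q>1$, let $\zeta=\zeta_q(z)$ be the root of $\zeta+q/\zeta=(q+1)z$ with $|\zeta|>\sqrt q$. On the $(q+1)$-regular tree, substitution shows that

$$r_z(S)[i,j]=\frac{q+1}{\zeta-\zeta^{-1}}\,\zeta^{-\mathrm{dist}(i,j)}.\tag{2}$$

A row thus has about $\delta^{-p_q(z)}$ entries above $\delta$, where

$$p_q(z)=\frac{\log q}{\log|\zeta_q(z)|}.\tag{3}$$

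To pass to all graphs, call a function $g$ *$p$-sparse* if there is a constant $C$ such that

$$\#\{(i,j)\in U^2:\ |g(S)[i,j]|>\delta\}\le C\,|U|\,\delta^{-p}$$

for every finite weighted graph, every node set $U$ and every $\delta\in(0,1]$. For $z\notin[-1,1]$, define

$$\rho(z)=\inf\{p\ge1:\ r_z\text{ is }p\text{-sparse}\}.$$

## 3 Complexity of the Attention Mechanism

A filter is *tame* if it is continuous and $[-1,1]$ splits into finitely many intervals, on each of which it agrees with a function meromorphic on $\mathbb C$. A *kink* is an interior point where two different such functions meet. A tame filter without kinks is a single meromorphic function with no poles on $[-1,1]$.

### 3.1 Classification using singularities

For a tame filter, put

$$p^*(f)=\begin{cases}0&\text{if $f$ is affine,}\\ 2&\text{if $f$ has a kink,}\\ \max\big(\{1\}\cup\{\rho(z):z\text{ a pole of }f,\ |z|<1\}\big)&\text{otherwise.}\end{cases}$$

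We compare this number with two others.

- The *time exponent* $e(f)$ is the infimum of all $p\ge0$ for which $\mathrm{Att}(f)$ can be solved in time $m^{1+o(1)}\beta^p$.
- The *sparsity exponent* $\sigma(f)$ is the infimum of all $p\ge0$ for which $f(S)$ has $O(m\delta^{-p})$ entries of modulus above $\delta$, uniformly over simple graphs and $\delta\in(0,1]$.

**Proposition 1.** *Every tame filter satisfies $e(f)\le\sigma(f)=p^*(f)$. Under OVH,*

$$e(f)=\sigma(f)=p^*(f).$$

*Proof:* Combine Propositions 3 and 4 below. ∎

In particular, the orders and residues of the poles have no effect on the exponent, and different poles cannot cancel each other's cost. The next result locates the cost of one pole.

**Proposition 2.** *Let $z\notin[-1,1]$. If $|z|\ge1$, then $\rho(z)=1$. If $|z|<1$, then*

$$1<\sup_{q\in\{2,3,\dots\}}p_q(z)\ \le\ \rho(z)\ \le\ \sup_{q\in(1,\infty)}p_q(z)\ \le\ \frac2{1+|\mathrm{Im}\,z|}.\tag{4}$$

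*For every $p\in(1,2)$ there is a $z$ at which both suprema equal $p$.*

*Proof:* The lower bound follows from (2). For the upper bound, we confine the $\ell_p$ numerical range of every reversible random walk to a convex union of ellipses. The details are in Appendix A.1. ∎

### 3.2 Algorithm and lower bound

**Proposition 3.** *Let $0<\varepsilon\le1$.*

1. *If $|f|\le1$ and $f$ is $K$-Lipschitz with $K\ge1$, then $\mathrm{Att}(f)$ can be solved in time $\tilde O(mK(\beta/\varepsilon)^2)$, with absolute constants.*
2. *If $f$ is tame and $p>p^*(f)$, then it can be solved in time $\tilde O(m(\beta/\varepsilon)^p)$. Moreover, $\sigma(f)\le p^*(f)$.*

*Proof:* We recover the large entries of $f(S)$ from its products with random vectors. Sparsity controls the rows only on average, so we recover the lighter half of the rows, use symmetry to fill in their columns, and recurse. See Appendix A.2. ∎

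**Proposition 4.** *Let $f$ be tame. Then $\sigma(f)\ge p^*(f)$. Under OVH, $\mathrm{Att}(f)$ has no $m^{1+o(1)}\beta^p$-time algorithm with $0\le p<p^*(f)$. This holds even if $v\in\{0,1\}^N$ and $\phi_1$ is a network with three ReLU units.*

*Proof:* We reduce Orthogonal Vectors to attention using any graph on which the filter has many large entries but few distinct values. The main step builds such a graph for a pole $z$. We start from an arbitrary finite graph on which $r_z$ has many large entries, and join copies of it in a tree by weak edges. An extrapolation argument shows that the large entries survive. The tree makes the resolvent factorize, which leaves few distinct values. See Appendix A.3. ∎

## 4 Results for Common Filters

Table 1 applies Propositions 1 and 2 to non-affine filters.

*Table 1: Time exponents. Optimality assumes OVH.*

| Filter $\phi_2(\lambda)$ | Exponent |
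|---|---|
| Polynomial, heat kernel, personalized PageRank | $1$ |
| Two-layer GELU network (error-function form) | $1$ |
| Two-layer tanh network, input weights of modulus at most $\pi/2$ | $1$ |
| $\tanh(w(1-\lambda))$ with $w>\pi/2$ | strictly between $1$ and $2$ |
| $\lvert z-1+\lambda\rvert^{-2}$, for suitable $z$ | any prescribed value in $(1,2)$ |
| Two-layer ReLU network | $2$ |

**Choice of activation:** ReLU and GELU networks are both universal approximators, so either supports Garg's expressivity theorem. Their costs differ at low temperature. For tanh, the exponent depends on the learned weights. The filter $\tanh(\pi(1-\lambda))$ has the poles $z=\pm i/2$ in the unit disc. Numerically, both suprema in (4) are then $1.200$ to three decimals, and are reached near $q=18$.

**Structure of the approximation:** The algorithm gives the common logit $\phi_1(0)$ to all but $\tilde O(m(\beta/\varepsilon)^p)$ pairs. Up to error $\varepsilon$, a head is therefore one round of message passing on a rewired graph, together with a global sum.

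**Limitations:** We have no closed formula for $\rho(z)$ where the two suprema in (4) differ. The bounds are worst-case, and the hard graphs have degrees that grow with their size. Outside Proposition 3(1), constants may depend badly on the filter. We treat the forward evaluation of (1), without the optional feature attention. Filters with branch points, such as softplus networks, are covered only by Proposition 3(1). We report no experiments.

## 5 Related Work

**Spectral information in Graph Transformers:** Zhang et al. (2024) and Black et al. (2024) study the distinguishing power of spectral architectures. Choromanski et al. (2022) and Reid et al. (2025) give fast graph masks for linear attention. Rigotti et al. (2026) build linear attention from random projections of a filtered matrix. These algorithms do not handle a general entrywise $\phi_1$.

**Complexity of attention and matrix functions:** Keles et al. (2023), Alman and Song (2023) and Haverbeck et al. (2026) prove SETH lower bounds for dot-product attention. Montanaro and Shao (2024) and Cifuentes et al. (2024) study the cost of individual entries of matrix functions. Closest to our algorithm is that of Park and Nakatsukasa (2023). They recover a matrix function row by row using compressed sensing, under decay assumptions and with $O(N^2\log N)$ decoding time.

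**Sources of the techniques:** Lemma 5 is CountSketch (Charikar et al., 2002), with bit tests (Cormode and Muthukrishnan, 2005) and the $\ell_p$ analysis of Jowhari et al. (2011). Splitting a filter by degree follows the multilevel idea of Giles (2008). The two-point reduction in Lemma 1 comes from the theory of symmetric Markov semigroups (Liskevich and Perelmuter, 1995; Haase et al., 2016). Its ellipses, for integer $q$, are the $\ell_p$ spectra of regular trees (Figà-Talamanca and Picardello, 1983). Our construction for kinks adapts circuit-to-matrix encodings from quantum complexity (Janzing and Wocjan, 2007).

We know of no earlier classification of the cost of an attention mechanism by the singularities of its filter.

## 6 Conclusion

Spectrum-aware attention can be approximated without an eigendecomposition and without discarding frequencies. For tame filters and under OVH, its cost exponent equals the exponent counting the large entries of the filtered Laplacian, and both are determined by singularities. It remains open whether $\rho(z)$ always equals the upper supremum in (4).

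## References

- J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- M. Black, Z. Wan, G. Mishne, A. Nayyeri and Y. Wang. Comparing graph transformers via positional encodings. ICML, 2024.
- M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- K. Choromanski et al. From block-Toeplitz matrices to differential equations on graphs. ICML, 2022.
- S. Cifuentes, S. Wang, T. Silva, M. Berta and L. Aolita. Quantum computational complexity of matrix functions. arXiv:2410.13937, 2024.
- G. Cormode and S. Muthukrishnan. What's hot and what's not. ACM TODS, 2005.
- A. Figà-Talamanca and M. Picardello. *Harmonic Analysis on Free Groups*. Dekker, 1983.
- A. Garg. Graph Transformers without positional encodings. arXiv:2401.17791, 2024.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- M. Haase, P. Kunstmann and H. Vogt. On the numerical range of generators of symmetric $L_\infty$-contractive semigroups. Arch. Math., 2016.
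- L. Haverbeck et al. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.
- D. Janzing and P. Wocjan. A simple PromiseBQP-complete matrix problem. Theory of Computing, 2007.
- H. Jowhari, M. Sağlam and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS, 2011.
- F. D. Keles, P. Wijewardena and C. Hegde. On the computational complexity of self-attention. ALT, 2023.
- V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. Proc. AMS, 1995.
- G. Margulis. Explicit constructions of graphs without short cycles and low density codes. Combinatorica, 1982.
- A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. STOC, 2024.
- T. Park and Y. Nakatsukasa. Approximating sparse matrices and their functions using matrix-vector products. arXiv:2310.05625, 2023.
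- I. Reid et al. Linear transformer topological masking with graph random features. ICLR, 2025.
- M. Rigotti, N. Thumiger and T. Frick. GIST: Gauge-invariant spectral transformers for scalable graph neural operators. arXiv:2603.16849, 2026.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 2005.
- B. Zhang, L. Zhao and H. Maron. On the expressive power of spectral invariant graph neural networks. ICML, 2024.

## A Proofs

We use two standard facts about the degree-$h$ Chebyshev interpolant on $[-1,1]$ (see Trefethen, 2013). Its error is $O(K\log(2h)/h)$ for a $K$-Lipschitz function, by Jackson's theorem and the bound on the Lebesgue constant. Its error is $O(e^{-ch})$ for a function analytic near the interval. Its coefficients can be computed in time $\tilde O(h)$, and the interpolant evaluated at $S$ can be applied to a vector in time $O(mh)$.

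### A.1 Proposition 2

**Notation:** Fix $p\in(1,2)$ and put $s=2/p-1\in(0,1)$. For $u\ge0$, let $E_u$ be the filled ellipse bounded by the curve $t\mapsto\cosh(su+it)/\cosh u$. Thus $E_0=[-1,1]$. Put $\Omega_p=\bigcup_{u\ge0}E_u$.

The ellipses shrink to $0$ as $u\to\infty$, so $\Omega_p$ is compact. Apart from $\pm1$, it lies in the open unit disc. For $q=e^{2u}>1$ and non-real $z$, the substitution $\zeta=\sqrt q\,e^{su+it}$ gives

$$z\in E_u\iff|\zeta_q(z)|\le q^{1/p}\iff p_q(z)\ge p,\tag{5}$$

with strict inequalities exactly in the interior of $E_u$.

**Lemma 1.** *The set $\Omega_p$ is convex. Every function holomorphic near $\Omega_p$ is $p$-sparse.*

*Proof:* Put $y=\cosh2u$ and $\varphi(y)=\cosh2su$. The squared support function of $E_u$ in direction $\theta$ is

$$\frac{\varphi(y)+\cos2\theta}{y+1}.\tag{6}$$

The derivative $\varphi'(y)=s\sinh(2su)/\sinh(2u)$ decreases strictly from $s^2$, because $x\coth x$ is increasing. Hence (6) is a strictly concave function divided by a positive affine one. It has a unique maximizer, and any critical point is that maximizer.

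It follows that each supporting line of $\Omega_p$ meets only one ellipse. The boundary of the convex hull of $\Omega_p$ therefore lies in $\Omega_p$. Since $\Omega_p$ is star-shaped about $0$, it is convex.

Let $P_{\rm rw}=D^{-1}A$, and use the norm $\|h\|^p=\sum_id_i|h_i|^p$. For $\|h\|=1$, put $h_i^*=\overline{h_i}|h_i|^{p-2}$, which is taken to be $0$ if $h_i=0$. Then

$$\sum_id_i(P_{\rm rw}h)_ih_i^*=\sum_{i,j}\frac{A_{ij}(|h_i|^p+|h_j|^p)}2\cdot\frac{h_jh_i^*+h_ih_j^*}{|h_i|^p+|h_j|^p},$$

where terms with $h_i=h_j=0$ are omitted. The first factors sum to 1. If $h_j/h_i=e^{2u/p+it}$, the second factor is $\cosh(su+it)/\cosh u$. If one of $h_i,h_j$ vanishes, it is 0. By convexity, the sum lies in $\Omega_p$.

Hölder's inequality now gives $\|(z-P_{\rm rw})h\|\ge\mathrm{dist}(z,\Omega_p)$. By Cauchy's formula, $\|g(P_{\rm rw})\|\le C$ for every $g$ holomorphic near $\Omega_p$, with $C$ independent of the graph. Apply this to the $j$-th basis vector. Since $g(S)=D^{1/2}g(P_{\rm rw})D^{-1/2}$, we get

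$$\sum_i(d_i/d_j)^{1-p/2}\,|g(S)[i,j]|^p\le C^p.$$

The matrix $g(S)$ is symmetric, so we can charge each pair to its node of smaller degree. This gives $\sum_{i,j\in U}|g(S)[i,j]|^p\le2C^p|U|$, which implies $p$-sparsity. ∎

**Lemma 2** (after Margulis, 1982)**.** *For each fixed $k\ge2$ there are properly $k$-edge-coloured $k$-regular graphs of girth greater than $2h+1$ with $\Theta(C^h)$ nodes, where $C=C(k)$. They can be built in nearly linear time.*

*Proof:* The matrix $a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose generate a free group, so the elements $g_i=a^ia^{T}a^{-i}$, $1\le i\le k$, are free. For a prime $\wp$, take the nodes $SL_2(\mathbb F_\wp)\times\{0,1\}$ and join $(g,0)$ to $(gg_i,1)$ with colour $i$. A cycle of length at most $2h+1$ yields an integer matrix different from $I$, congruent to $I$ modulo $\wp$, and with entries at most $C_1^h$ in modulus. This is impossible for a prime between $2C_1^h$ and $4C_1^h$. ∎

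**Upper bounds.** If $|z|\ge1$ and $z\ne\pm1$, then $z$ lies in no $\Omega_p$, so $\rho(z)=1$.

Let $|z|<1$. For large $q$ we have $|\zeta_q|\le(q+1)|z|+\sqrt q<q$, so $p_q(z)>1$. If $\sup_qp_q(z)<p<2$, then $z\notin\Omega_p$ by (5), and Lemma 1 gives $\rho(z)\le p$. Points of $E_u$ satisfy $|\mathrm{Im}\,z|\le\sinh(su)/\cosh u\le s$. With (5), this gives the last inequality in (4).

**Lower bound.** On $(q+1)$-regular graphs of growing girth, polynomial approximation shows that the entries of $r_z(S)$ at a fixed distance $r$ converge uniformly to (2). Each row has at least $q^r$ such entries. Thus $p$-sparsity forces $q^r\le C|\zeta_q|^{pr}$ for all $r$, and so $p\ge p_q(z)$.

**Equality.** Given $p$, take $u=\frac12\log2$. This is a critical point of (6) exactly when

$$\cos2\theta=\varphi'(y)(y+1)-\varphi(y)=s\sinh(2su)\coth u-\cosh2su.$$

By concavity, the right side is at most $2s^2-1<1$. It is at least $-1$, because $s\coth(su)>1/u>\tanh u$. So there is a solution $\theta\in(0,\pi/2]$.

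Let $z$ be the point of $E_u$ that is extreme in direction $\theta$. It is non-real and lies on the boundaries of both $E_u$ and $\Omega_p$. By (5), $p_2(z)=p$ and $p_q(z)\le p$ for all real $q>1$. ∎

### A.2 Proposition 3

The following lemma is used for both the algorithm and the lower bound.

**Lemma 3.** *Fix $t_0,C_0,\eta>0$ and integers $j\ge0$ and $n>j+1/\eta$. There is a $c>0$ such that the following holds for all small enough $\delta$. Let $K(t)=\sum_lK_lt^l$ be holomorphic and bounded by $C_0$ on $|t|\le t_0$, and let $\theta\in[\delta^\eta/2,\delta^\eta]$. If $|K_j|>\delta$, then $|K(k\theta)|>c\,\delta^{1+j\eta}$ for some $k\in\{1,\dots,n\}$.*

*Proof:* We have $K(k\theta)=\sum_{l<n}K_l\theta^lk^l+O(\theta^n)$, uniformly in $K$. Inverting a fixed Vandermonde matrix gives $K_j\theta^j=\sum_kc_kK(k\theta)+O(\theta^n)$. The error is $o(\delta\theta^j)$. ∎

**Lemma 4.** *A non-affine tame filter without kinks is $p$-sparse for every $p>p^*(f)$.*

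*Proof:* The $p$-sparse functions form a vector space. After subtracting the principal parts at the poles in the closed unit disc, Lemma 1 covers what remains. It therefore suffices to treat $r_z^{j+1}$ with $\rho(z)<p$.

Adding a loop of weight $td_i$ at each node turns $S$ into $S_t=(S+tI)/(1+t)$, and

$$(1+t)^{-1}r_z(S_t)=\big(z+t(z-1)-S\big)^{-1}.$$

The right side is holomorphic and bounded near $t=0$, uniformly over graphs. Its $j$-th Taylor coefficient is $(1-z)^jr_z(S)^{j+1}$.

By Lemma 3, wherever $r_z(S)^{j+1}$ has an entry above a small $\delta$, one of $n$ fixed matrices $r_z(S_{k\theta})$ has an entry above $c\,\delta^{1+j\eta}$. For $\rho(z)<p'<p$, the number of such positions in $U^2$ is $O(|U|\delta^{-p'(1+j\eta)})$. Take $\eta$ small. Larger values of $\delta$ follow by monotonicity. ∎

This proves $\sigma(f)\le p^*(f)$ for these filters. For affine $f$, the matrix $f(S)$ has $O(m)$ nonzero entries. For any bounded $f$, its rows have bounded $\ell_2$ norm, so $\sigma(f)\le2$.

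**Lemma 5.** *Let $X$ have at most $N$ rows and columns, and suppose that it can be applied to a vector in time $T\ge N$. Suppose that its rows have $\ell_p$ norm at most $\nu$, where $1\le p\le2$. In time $\tilde O(T(1+(\nu/\delta)^p))$ we can list the nonzero entries of a matrix within $\delta$ of $X$ entrywise, with high probability.*

*Proof:* Put $k=(\nu/\delta)^p$. A row has at most $k$ entries above $\delta$, and the squares of its other entries sum to at most $k\delta^2$.

Hash the columns into $B=C(1+k)\log(2N)$ buckets and give them independent random signs. For each row, compute the signed sum over each bucket. For each bit position, also compute that sum restricted to the columns whose index has a 1 there. This takes $O(B\log N)$ products with $X$.

Fix $(i,j)$ and one of the sums for the bucket of $j$. By a union bound for the large entries and Chebyshev's inequality for the rest, the other columns contribute more than $\delta/3$ with probability at most $10k/B$. So with probability at least 0.9, their contribution is at most $\delta/3$ in all these sums.

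In that event, the unrestricted sum determines $X[i,j]$ to within $\delta/3$. If $|X[i,j]|>\delta$, comparing the moduli of the restricted sums with $\delta/2$ also gives the bits of $j$. Repeat logarithmically many times. Output the median estimate at every decoded position, and zero elsewhere. ∎

**From entries to attention.** It suffices to approximate $f(S)$ entrywise to within $\delta=\varepsilon/(4\beta)$. Each attention weight then changes by a factor of at most $e^{\varepsilon/2}$, so each output changes by at most $\varepsilon$. All unlisted entries have logit $\phi_1(0)$. Using $\sum_jv_j$, we can compute the outputs in time linear in $N$ and the length of the list. This already handles affine filters.

**Part (1).** Let $f_l$ be the interpolant of degree $2^l\lceil K\rceil$, and put $f_{-1}=0$. At some level with $2^l=\tilde O(1/\delta)$, the error is at most $\delta/2$.

For each level up to that one, apply Lemma 5 with $p=2$ to $(f_l-f_{l-1})(S)$. Divide the remaining error $\delta/2$ equally among the levels. This matrix has norm $\tilde O(2^{-l})$, and a product with it costs $O(mK2^l)$. The total time is

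$$\sum_l\tilde O\big(mK2^l(1+4^{-l}\delta^{-2})\big)=\tilde O(mK\delta^{-2}).$$

**Part (2).** Tame filters are Lipschitz, so Part (1) covers kinks after rescaling. Otherwise $p^*(f)<2$, and we may assume $1<p\le2$.

Let $X$ be a polynomial in $S$ of degree $O(\log(N/\delta))$ with $\|X-f(S)\|\le\delta/(2N)$. Apply Lemma 4 with an exponent slightly below $p$, and sum over dyadic thresholds. This gives a constant $\nu$ such that

$$\sum_{i,j\in U}|X[i,j]|^p\le\nu^p|U|\qquad\text{for every }U.$$

Start with $U$ equal to the set of all nodes. At least half the rows of $X[U,U]$ have $\ell_p$ norm at most $2\nu$.

If $\xi$ has independent symmetric $p$-stable coordinates, then $\langle x,\xi\rangle$ is distributed as $\|x\|_p\xi_1$. Taking medians over $O(\log N)$ products therefore estimates all row norms to within a factor 2 (Indyk, 2006). Let $U'$ consist of the rows whose estimate is at most $4\nu$. Then $|U'|\ge|U|/2$, and these rows have norm at most $8\nu$.

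Recover $X[U',U]$ to within $\delta/2$ by Lemma 5. Symmetry gives $X[U,U']$. Continue with $U\setminus U'$. There are $O(\log N)$ rounds, each of cost $\tilde O(m\delta^{-p})$. ∎

### A.3 Proposition 4

**Notation:** Consider a graph with integer weights and a set of leaves called *ports*. Each port is attached to a non-port node by an edge of the same weight $c$. Let $S'$ be obtained from $S$ by multiplying the entries on port edges by $1/\sqrt2$. Then $\|S'\|\le1$. Put

$$F=f(S)-f(0)I,\qquad F'=f(S')-f(0)I.$$

The graph is a *$(P,\Delta,b,\Lambda)$-carrier* if the following conditions hold.

- **(C1)** It has at most $P\Lambda$ edges, and their weights are at most $\Lambda$.
- **(C2)** It has disjoint sets of $P$ *source* ports and $P$ *target* ports. Some source–target pairs are *marked*, and they form a $\Delta$-regular bipartite graph.
- **(C3)** There is a list of at most $\Lambda$ points of $\mathbb R^2$ such that, for every source $\pi$ and node $u$, the point $(F[\pi,u],F'[\pi,u])$ is within $b^2$ of a listed point in each coordinate.
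- **(C4)** All marked pairs are within $b^2$ of the same listed point $(F_*,F'_*)$, and $|F'_*|\ge b$.

**Lemma 6.** *Let $0\le p<2$, with $p\ge1$ if $f$ has a kink. Suppose that there is a sequence of carriers, each constructible in time $\tilde O(P\Lambda)$, along which $P\Delta\to\infty$ with bounded successive ratios. Suppose also that, for some $\eta>0$, eventually*

$$\Lambda^{12}b^{-p}\le\Delta P^{-\eta},\qquad\Lambda^3b\le P^{-\eta}.\tag{7}$$

*Then $\sigma(f)\ge p$. Under OVH, $\mathrm{Att}(f)$ has no $m^{1+o(1)}\beta^p$-time algorithm, even with $v$ and $\phi_1$ restricted as in Proposition 4. It is enough to construct $O(1)$ candidates for each carrier, one of which is correct.*

*Proof:* Take an Orthogonal Vectors instance with $n$ vectors on each side, in dimension $d_0=O(\log n)$. Choose a carrier with $n^2\le P\Delta=O(n^2)$. Since $\Delta\le P$, we have $n\le P$.

*Step 1: labels.* Put $L_0=500\Lambda d_0$, $\ell=2L_0(d_0+1)$ and $d=4\ell$. Draw $t_0,t_1$ independently and uniformly from $\{1,\dots,L_0\}$. Encode the vectors $x$ of the first set and $y$ of the second as $\ell$-subsets of $[d]$ such that

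$$|Z_x\cap Z'_y|=t_0+t_1\langle x,y\rangle,\qquad|Z_x\cap Z_{x'}|=\ell-t_1\|x-x'\|_1.\tag{8}$$

To do so, reserve three blocks of size $t_1$ for each coordinate: one shared, and one private to each side. A vector takes the shared block where it has a 1, and its side's private block elsewhere. Add a shared block of size $t_0$, and pad each side with a fixed private block.

Label every target by an independent uniformly random $Z'_y$, and every other port by an independent uniformly random $Z_x$.

*Step 2: a simple graph.* For a label $Z$, form a multiset of subsets of $[d]$ consisting of:

- $\ell/2$ copies of $Z$;
- every two-element set not contained in $Z$;
- $\ell/2$ copies of $\{k\}$ for each $k\in Z$, and one copy for each $k\notin Z$.

Direct counting shows that every $k$ lies in exactly $d$ members $Y$, and that

$$\sum_Y\frac{\mathbf 1_Y\mathbf 1_Y^T}{|Y|}=\frac d2(I+\Pi),\qquad\Pi=\frac{\mathbf 1\mathbf 1^T}d.\tag{9}$$

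Neither fact depends on $Z$. This lets us insert the labels without disturbing the rest of the graph.

Build a simple graph $G$ as follows. Replace each non-port node $u$ by $d$ *clouds* $(u,k)$, each with $W=2\Lambda d$ nodes. For each $k$, replace a non-port edge $uu'$ of weight $a$ by an $ad$-regular bipartite graph between $(u,k)$ and $(u',k)$. Replace a loop of weight $a$ by an $ad$-regular graph within the cloud. Circulant graphs suffice, since $d$ is even.

Replace a port at $u$ by $c$ copies of its multiset. Each member $Y$ becomes a node, called a *probe*, joined to all nodes of the clouds $(u,k)$ with $k\in Y$. A probe is *full* if $|Y|=\ell$. Every node of $(u,k)$ has degree $d\cdot d_u$. The number of edges is $m=\tilde O(P\Lambda^6)$.

*Step 3: its entries.* For a port $\pi$, let $B_\pi$ have one row $\mathbf 1_Y^T/\sqrt{cd|Y|}$ for each of its probes. By (9), $B_\pi^TB_\pi=\Sigma^2$, where $\Sigma=\Pi+(I-\Pi)/\sqrt2$.

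Define an isometry $V$ that sends $e_u\otimes e_k$ to the normalized indicator of the cloud $(u,k)$, and sends $e_\pi\otimes\xi$ to $B_\pi\Sigma^{-1}\xi$. The block of $S_G$ from the normalized clouds at $u$ to the probes of $\pi$ is $S[u,\pi]B_\pi$. Consequently,

$$S_GV=V\big(S\otimes\Pi+S'\otimes(I-\Pi)\big).$$

For a probe $Y$ of $\pi$, the vector $e_Y-VV^Te_Y$ is supported on the probes of $\pi$ and lies in $\ker B_\pi^T$. It therefore lies in $\ker S_G$, and

$$(f(S_G)-f(0)I)\,e_Y=V\big(F\otimes\Pi+F'\otimes(I-\Pi)\big)V^Te_Y.\tag{10}$$

The coordinate of (10) at a probe $Y'$ of a port $\pi'$ is

$$\frac{(F[\pi,\pi']-2F'[\pi,\pi'])\,|Y||Y'|/d+2F'[\pi,\pi']\,|Y\cap Y'|}{cd\sqrt{|Y||Y'|}}.\tag{11}$$

If $Y$ is full, its coordinate at a node of $(u,k)$ depends only on $F[\pi,u]$, $F'[\pi,u]$ and whether $k\in Y$.

*Step 4: isolating one value.* Call the row of a full probe at a source a *source row*. In such a row, replace the carrier entries by their listed points, and call the results *nominal* entries. By (10), each entry changes by at most $b^2$.

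By (8) and (11), every nominal entry belongs to a fixed list of at most $12\Lambda d_0$ affine functions of $(t_0,t_1)$. Indeed, each listed point gives $2(d_0+1)$ functions for full probes, five for other probes, two for cloud nodes and one for the diagonal.

A marked pair with orthogonal labels gives the function

$$x_*=a_*+b_*t_0,\qquad|b_*|=\frac{2|F'_*|}{cd\ell}\ \ge\ \gamma:=\frac{2b}{cd\ell}.$$

Call an entry *false* unless its column is a full probe at a target whose vector is orthogonal to that of the row. The gradient of a false entry either has first coordinate 0, or equals $(\kappa,j\kappa)$ with $j\ge1$. In both cases, it differs from $(b_*,0)$ by at least $\gamma/2$ in some coordinate.

Each false function is therefore at distance less than $\gamma$ from $x_*$ with probability at most $4/L_0$. With probability at least 0.9, none is. Assume that this event holds.

By (7), $b^2\le\gamma/20$ for large $n$. Compute $\hat x$ with $|\hat x-x_*|\le\gamma/10$, by evaluating one marked entry in the graph built from all-zero vectors. Put

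$$\phi_1(x)=\beta\max\{0,\ \gamma/2-|x-\hat x|\},\qquad\beta=3\log(10N)/\gamma=\tilde O(\Lambda^3/b).$$

This is a network with three ReLU units. Chebyshev interpolation computes $\hat x$ in time $\tilde O(m)$ if $f$ has no kink, and in time $\tilde O(m\beta)$ otherwise.

*Step 5: the decision.* Let $v$ be the indicator of the full probes at targets. Its mean is at most $1/\ell$, since each port has at least $\ell$ times as many singleton probes as full ones.

All false entries have logit 0. A source row whose vector has no orthogonal partner therefore has output at most $1/\ell$. A source row in a marked orthogonal pair has a logit of at least $\log(10N)$, so its output is at least $10/11$.

Fix an orthogonal pair, if one exists, and let $J$ count the marked pairs labelled by it. Then $\mu=\mathbb EJ=P\Delta/n^2\ge1$, and

$$\mathbb EJ^2\le\mu^2+\mu+2P\Delta^2/n^3\le4\mu^2.$$

Hence $J>0$ with probability at least $1/4$.

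Run the attention algorithm. If some source row has reported output above $1/2$, choose one and compare its vector with all $n$ vectors on the other side. This never accepts wrongly, and it finds an existing orthogonal pair with constant probability. We can therefore repeat it and try all candidate carriers. By (7), an $m^{1+o(1)}\beta^p$-time algorithm would give total time $n^{2-\eta+o(1)}$, contradicting OVH.

Finally, take all-zero vectors. For one of $t_0=1,2$ we have $|x_*|\ge\gamma/2$. Then $f(S_G)$ has at least $P\Delta$ entries of modulus above $\gamma/3$. By (7), $m\gamma^{-p}=o(P\Delta)$, so $\sigma(f)\ge p$. ∎

It remains to construct carriers for every $p<p^*(f)$. Two of the three cases use the following operation.

**Attaching ports uniformly.** Take an integer-weighted graph with normalized matrix $S_0$ and degrees $d_u$. Multiply its weights by an integer $w$, and attach $d_u$ ports of weight 1 to each node $u$. Put $\omega=1/(w+1)$ and

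$$T(x)=\begin{pmatrix}(1-\omega)x&\sqrt{\omega/2}\\\sqrt{\omega/2}&0\end{pmatrix},\qquad g_w(x)=f(T(x))[2,2].$$

On the span of the old nodes and the normalized sums of their ports, $S'$ acts as $T(S_0)$. It vanishes on the orthogonal complement. So for ports at nodes $u\ne u'$,

$$F'[\pi,\pi']=g_w(S_0)[u,u']\big/\sqrt{d_ud_{u'}}.\tag{12}$$

**Case 1: $f$ is non-affine and has no kink, and $p<1$.**

If $f$ is quadratic with leading coefficient $a_2$, take a star with $2P$ ports. Distinct ports have $F'[\pi,\pi']=a_2/(4P)$. Split the ports into sources and targets, and mark all pairs.

Otherwise, $\tilde f(x)=(f(x)-f(0)-f'(0)x)/x^2$ is nonconstant. We have

$$g_w(x)=f(0)+\tfrac\omega2\,\tilde f(T(x))[1,1],$$

and $\tilde f(T(x))[1,1]\to\tilde f(x)$ as $w\to\infty$. Fix $w$ for which $g_w$ is nonconstant. The eigenvalues of long cycles become dense in $[-1,1]$, so on some cycle $g_w(S)$ is not a scalar matrix. Its diagonal is constant, so it has an entry $\kappa\neq0$ at some position $(i,i')$ with $i\ne i'$.

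Replace each node of this cycle by $t$ nodes and each edge by $K_{t,t}$. Attach ports uniformly. Take the ports over $i$ as sources and those over $i'$ as targets, and mark all pairs. By (12), their entries are $\kappa/(2t^2)$.

In both constructions, symmetry gives (C3) and (C4). We have $\Lambda=O(1)$, $P=\Delta$ and $b=\Theta(1/\Delta)$, so (7) holds.

**Case 2: $f$ has a kink at $z_0$, and $1\le p<2$.**

For a large integer $w$, put $a=(w+1)^{-1/2}$ and

$$T_3(x)=\begin{pmatrix}x&a&0\\a&0&a/\sqrt2\\0&a/\sqrt2&0\end{pmatrix},\qquad g(x)=f(T_3(x))[3,3].$$

The number $z_0$ is an eigenvalue of $T_3(x_0)$, where $x_0=z_0-a^2z_0/(z_0^2-a^2/2)$. As $w\to\infty$, we have $x_0\to z_0$, while the other two eigenvalues are nonzero and tend to 0. Fix $w$ so that these two are not kinks and $|x_0|<1-1/w-2/w^2$.

The matrix $T_3(x)$ is tridiagonal with nonzero off-diagonal entries. Its eigenvalues are therefore simple and analytic in $x$, with positive derivatives, and its eigenvectors have nonzero last coordinate. The two pieces of $f$ at $z_0$ differ at some finite order $j\ge1$. So near $x_0$,

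$$g(x)=g_0(x)+\kappa\,(x-x_0)_+^j\,(1+O(x-x_0)),\tag{13}$$

with $g_0$ analytic and $\kappa\ne0$.

Fix $r>j$. Let $k\ge2$ be a power of two, and let $H$ be the symmetric $k\times k$ Sylvester–Hadamard matrix. Take *roots* $(t,\mathbf i,\epsilon)$, where $0\le t\le r$, $\mathbf i\in[k]^r$ and $\epsilon=\pm1$. Add the following edges.

- Join $(t-1,\mathbf i,\epsilon)$ to $(t,\mathbf i',\epsilon H[i_t,i'_t])$ with weight 1 whenever $\mathbf i$ and $\mathbf i'$ agree outside coordinate $t$.
- Attach to each root a path of two edges, with weights $wk$ and $k$, ending in a port.
- Give each root a loop of weight $l_1$, and join it to the root with opposite sign with weight $l_2$.

In each layer, choose $l_1,l_2$ so that the roots have degree $w^2k$ and $l_1-l_2=xw^2k$. These weights are nonnegative integers whenever $x$ is near $x_0$ and $xw^2k$ is an even integer.

Both $S$ and $S'$ split into parts that are even and odd in $\epsilon$. On the odd part, change basis in layer $t$ by the orthogonal matrix $O_t=(H/\sqrt k)^{\otimes t}\otimes I$. The root block becomes $(xI+\delta A_r)\otimes I$. Here $A_r$ is the adjacency matrix of the path on $\{0,\dots,r\}$, and $\delta=1/(w^2\sqrt k)$. The odd part of $F'$ between the ports over $(0,\mathbf i)$ and $(r,\mathbf i')$ is thus

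$$O_r[\mathbf i',\mathbf i]\cdot g(xI+\delta A_r)[r,0],\qquad O_r[\mathbf i',\mathbf i]=\pm k^{-r/2}.\tag{14}$$

Fix $\theta$ strictly between the two largest eigenvalues of $A_r$, and choose an admissible $x=x_0-\theta\delta+O(1/k)$. For large $k$, only the top eigenvalue of $xI+\delta A_r$ exceeds $x_0$. Its eigenvector is positive, so the second term of (13) contributes a quantity of modulus $\Theta(\delta^j)$ to the $[r,0]$ entry. The analytic term contributes $O(\delta^r)$, because $A_r^l[r,0]=0$ for $l<r$. Hence (14) has modulus $\Theta(k^{-(r+j)/2})$.

Let the sources and targets be the ports in layers 0 and $r$. The even part is invariant under permuting the symbols of $[k]$ in each coordinate. So its entries depend only on the layers, the node types, and the set of coordinates where $\mathbf i$ and $\mathbf i'$ agree. From a source, the odd part takes at most three values per layer and node type, determined by the entry of $O_t$. This gives (C3) with $O(1)$ points.

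An entry of $F'$ is half the sum of its even part and $\epsilon\epsilon'$ times its odd part. Mark the pairs for which $\mathbf i$ and $\mathbf i'$ differ in every coordinate and $\epsilon\epsilon'O_r[\mathbf i',\mathbf i]$ has a prescribed sign. One of the two signs gives (C4), with

$$P=2k^r,\qquad\Delta=(k-1)^r,\qquad\Lambda=O(k),\qquad b=\Theta(k^{-(r+j)/2}).$$

Since $p<2$, condition (7) holds when the constant $r$ is large enough.

**Case 3: $f$ has no kink, and has a pole $z$ with $1\le p<\rho(z)$.**

By Proposition 2, $z$ is non-real and $|z|<1$. Fix $p<p_1<p_2<\rho(z)$, and $\eta>0$ with $p_1(1+\eta)<p_2$.

*Step 1: a tree of witnesses.* The function $r_z$ is 2-sparse but not $p_2$-sparse. So for arbitrarily small $\delta$, there are a weighted graph $H$ and a node set $U$ such that $r_z(S_H)$ has more than $|U|\delta^{-p_2}$ entries above $\delta$ in $U^2$. By continuity, we may take the weights to be rational. The constants in Steps 1 and 2 do not depend on $H$, $U$ or $\delta$.

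Take the infinite $|U|$-regular tree, properly edge-coloured by $U$, and place a copy of $H$ at each of its nodes. Along each edge of colour $u$, join the two copies of $u$ by a *bridge* of weight $td_u$. Write $\bar u$ for the other end of the bridge at $u$. The resulting graph $\mathcal T$ looks the same from every copy. Its normalized matrix is

$$S(t)=(I+t\Pi_U)^{-1/2}\,(S(0)+tE)\,(I+t\Pi_U)^{-1/2},$$

where $\Pi_U$ projects onto the copies of $U$, and $E$ is the adjacency operator of the matching formed by the bridges.

The resolvent $R(t)=(z-S(t))^{-1}$ is holomorphic and bounded on a disc $|t|\le t_0(z)$. Apply Lemma 3 with $j=0$ and rational $\theta$ to each large off-diagonal entry. By pigeonhole, there is one rational $t=\Theta(\delta^\eta)$ for which the loopless graph

$$\Gamma=\{uu':\ u\ne u'\in U,\ |R(t)[u,u']|>c\delta\}$$

has average degree $\bar d\ge c\delta^{-p_2}$. Here $u$ and $u'$ are taken in the same copy. Fix this $t$, and write $S_0=S(t)$ and $R=R(t)$.

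By the spectral theorem, the diagonal entries of $R$ and $R(0)$ have modulus between $|\mathrm{Im}\,z|/4$ and $1/|\mathrm{Im}\,z|$. Expanding in $t$ gives

$$R[u,\bar u]=t\,R(0)[u,u]^2+O(t^2).$$

Hence $|R[u,\bar u]|\ge c\delta^\eta$.

*Step 2: amplification.* If a node $o$ separates $x$ from $y$, then

$$R[x,y]=R[x,o]\,R[o,y]\,/\,R[o,o].\tag{15}$$

Indeed, by the Schur complement formula, the difference of the two sides is the $[x,y]$ entry of the resolvent with row and column $o$ deleted. That entry is zero. The identity holds at every non-real spectral parameter.

For distinct $u,u'\in U$, put

$$\tau_{uu'}=\frac{R[u,u']\,R[u',\bar u']}{R[u,u]\,R[u',u']},$$

regarded as a function of the spectral parameter. On the edges of $\Gamma$, we have $|\tau_{uu'}(z)|\ge c\delta^{1+\eta}$.

A walk $u_0,u_1,\dots$ in $\Gamma$ defines a route in $\mathcal T$. Start at a copy $x_0$ of $u_0$, move within that copy to $u_1$, cross its bridge, move to $u_2$, cross its bridge, and so on. Distinct walks end in distinct copies. By (15), the resolvent entry from $x_0$ to the endpoint is $R[x_0,x_0]\prod_i\tau_{u_{i-1}u_i}$.

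The top eigenvalue of $\Gamma$ is at least $\bar d$, so $\Gamma$ has at least $\bar d^{\,2k}$ closed walks of length $2k$. Group them by starting point and by multiset of steps. There are at most $|U|(2k+1)^{|U|^2}$ groups. For large $k$, some group has $Q\ge(\bar d/2)^{2k}$ members, which we call *words*.

All words have the same product $\tau$ of step factors, and

$$Q\,|\tau(z)|^{p_1}\ge\big(c\,\delta^{\,p_1(1+\eta)-p_2}\big)^{2k}>1\tag{16}$$

if $\delta$ was chosen small enough. From now on, $\mathcal T$ and the words are fixed, and constants may depend on them. Scale the weights to even integers.

Concatenating $r$ words gives $Q^r$ distinct endpoints $x_r$, each with

$$R[x_0,x_r]=R[x_0,x_0]\,\tau^r.$$

This holds at every non-real parameter. So every continuous function of $S_0$ has the same entry at all these pairs.

*Step 3: from the resolvent to the filter.* We claim that for large $w$, the function $g_w$ is meromorphic on $|x|<2$, with finitely many poles, none on $[-1,1]$. We also claim that one of its poles, $z_w$, tends to $z$. Direct inversion gives

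$$(\xi-T(x))^{-1}[2,2]=\frac1\xi+\frac{\omega}{2(1-\omega)\,\xi^2\,(X(\xi)-x)},\qquad X(\xi)=\frac{\xi-\omega/(2\xi)}{1-\omega}.$$

Write $f$ as the sum of its principal parts in $|\xi|\le3$ and a remainder holomorphic there. Since $\|T(x)\|<3$ for $|x|<2$, the remainder contributes a holomorphic function to $g_w$.

Differentiating the display in $\xi$ shows that a principal part at $\xi$ contributes a rational function with exactly one pole, at $X(\xi)$, provided that $X'(\xi)\ne0$. Zero is not a pole of $f$, so at each of these finitely many poles $X(\xi)\to\xi$ and $X'(\xi)\to1$. The images are therefore eventually distinct and off $[-1,1]$. This proves both claims, with $z_w=X(z)$.

Fix $w$ so large that $z_w$ is non-real and $Q|\tau(z_w)|^{p_1}>1$. Choose a polynomial $\Psi$ that cancels the other poles and reduces this one to first order, normalized so that

$$\Psi g_w=r_{z_w}+g_0,\qquad g_0\text{ holomorphic on }|x|<2.$$

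The powers of $S_0$ have uniformly bounded absolute row sums, since the degrees of $\mathcal T$ take finitely many values. By its power series, $g_0(S_0)$ also has bounded absolute row sums. Its entries at the $Q^r$ endpoints are equal, so each is $O(Q^{-r})$. Since $p_1>1$, for large $r$ we get

$$|(\Psi g_w)(S_0)[x_0,x_r]|\ge c\,Q^{-r/p_1}.$$

This entry is a combination, with bounded coefficients, of the entries $g_w(S_0)[x_0,y]$ for the $O(1)$ nodes $y$ within distance $\deg\Psi$ of $x_r$. One of these nodes satisfies

$$|g_w(S_0)[x_0,y]|\ge c\,Q^{-r/p_1}.\tag{17}$$

Put $r_1=\deg\Psi+1$. Keep the last $r_1$ words and the relative position of $y$ fixed, and vary the first $r-r_1$ words. The node $x_{r-r_1}$ separates $x_0$ from $y$. By (15), all $\Delta=Q^{r-r_1}$ resulting pairs have the same entries.

*Step 4: a finite carrier.* Attach ports uniformly to $\mathcal T$. In each copy of $H$, choose a source port at $u_0$ and a different target port at the node corresponding to $y$. From every source, mark the $\Delta$ pairs just described. By (12) and (17), we may take $b=\Theta(\Delta^{-1/p_1})$.

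Identity (15) also holds for the resolvents of $S$ and $S'$ on the graph with ports. So an entry of $F$ or $F'$ in the row of a source is determined by the position of the other node in its copy, the first and last bridge colours, and the multiset of steps between consecutive bridges. In particular, all marked pairs have equal entries. Within distance $h$ of a source, only $h^{O(1)}$ pairs of values occur.

Let $h$ be a large constant multiple of $r$. Then marked pairs are within distance $h$, and a polynomial of degree $h$ approximates $f$ to within $b^2/2$.

Replace the coloured tree by the graph of Lemma 2, and let $P$ be its number of nodes. Within distance $h$ of a source, the entries of the polynomial are unchanged. Beyond that distance they vanish. Every relevant entry of $F$ and $F'$ is therefore within $b^2$ of its value on the tree, or of zero. This gives (C3) and (C4).

Following a fixed sequence of colours permutes the copies of $H$. By the girth condition, the $\Delta$ marked routes from a copy end in different copies. This gives (C2).

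We have obtained carriers with

$$\Lambda=r^{O(1)},\qquad P=\Theta(C^r),\qquad\Delta=\Theta(Q^r),\qquad b=\Theta(\Delta^{-1/p_1}),$$

with $O(1)$ candidates for the position of $y$. Since $p<p_1$, condition (7) holds.

The three cases cover every $p<p^*(f)$, except $p<1$ for a filter with a kink, which follows from $p=1$. Lemma 6 now proves Proposition 4. ∎
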